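\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{parskip,amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\Px}{\mathsf{P}_x}
\newcommand{\Pnull}{\mathsf{P}_0}
\newcommand{\TF}{\mathrm{TF}}
\newcommand{\Sim}{\mathrm{Sim}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
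\newcommand{\ind}[1]{1\{#1\}}

\title{When Can Pretraining Find the Representation?\\ A Context-Length Hierarchy for In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{guo} study in-context learning (ICL) when each prompt is labeled by a fresh Gaussian linear function of one fixed representation. The optimal predictor then has two modules: it computes the representation and runs ridge regression on it. We ask when pretraining can find this predictor efficiently. Statistically, prompts with two examples are enough. Our main result is that, computationally, every additional example matters. For each $N\ge2$ we give a family of two-layer MLP representations on which pretraining with prompts of length $N$ does essentially no better than predicting zero, whereas at length $N+1$ a single gradient step through a generic softmax transformer identifies the representation. The lower bound is exponential and unconditional for noisy gradient training of any architecture. It holds for all polynomial-time algorithms under a learning-with-rounding assumption, which also yields a constant-factor threshold for prompts longer than the representation dimension. We further determine the power of gradient training restricted to two-module models. At every context length it is polynomially equivalent to supervised square-loss training, and two examples per prompt attain this power. Thus supervised guarantees of this kind transfer to ICL, and there are problems whose optimal solution has two modules although no two-module model can be trained to find it.
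\end{abstract}

\section{Introduction}

A pretrained transformer can solve a new regression problem from a few examples placed in its prompt \citep{garg}. This ability, called in-context learning (ICL), rests on two kinds of knowledge. Whatever is common to all tasks must be stored in the weights during pretraining, and whatever is particular to one task must be inferred from the prompt. \citet{guo} isolate this division in a simple model, where labels are a task-specific linear function of a shared nonlinear representation $\Phi$. They construct transformers whose lower layers compute $\Phi$ and whose upper layers run ridge regression, and they find the same two modules in trained transformers.

That work shows that a good transformer exists and that polynomially many prompts determine one. It leaves open when the representation can be \emph{found} efficiently. Later analyses of training cover particular representations and architectures \citep{kim,oko,yang}. For a general representation the difficulty is that no task is seen for long. The linear function changes with every prompt, and one prompt is usually far too short to learn $\Phi$ from. Still, the labels of a prompt are jointly Gaussian with covariances $\ip{\Phi(x)}{\Phi(x')}$, so the law of pairs determines the law of prompts of every length. One might therefore expect that longer prompts can always be traded for polynomially more prompts.

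We show that this expectation is correct for gradient training of two-module models and false in general. The results are as follows.
\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item Gradient training of two-module models, at any context length, is polynomially equivalent to supervised square-loss training on random tasks (Section~\ref{sec:two}). Every representation that is learnable in the latter sense yields nearly Bayes-optimal ICL from prompts with one demonstration and one query.
\item For general models, context lengths form a strict hierarchy (Section~\ref{sec:hier}). For each $N\ge2$ there is a family of representations that pairs identify, that is intractable at length $N$, and that is learned in polynomial time at length $N+1$. The successful learner takes one gradient step through a softmax transformer with generic weights and then fits a linear attention head.
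\item The optimal mechanism need not be trainable (Corollary~\ref{cor:degree}). On the same family, noisy gradient training fails for every two-module model at every polynomial context length, although the Bayes-optimal predictor is such a model.
\item Thresholds also occur for long prompts (Section~\ref{sec:long}). Under a cryptographic assumption, polynomially many prompts of length $N$ can be useless when a single prompt of length $CN$ reveals $\Phi$. Here $C$ is an absolute constant and $N$ can be any polynomial that is at least the representation dimension.
\end{itemize}

\section{Related work}

\paragraph{In-context learning with representations}
The constructions of \citet{bai} and \citet{guo} come with guarantees for empirical risk minimization; see \citet{shi} for recent statistical bounds under more general shared structure. Training has been analyzed for a mean-field two-layer network followed by linear attention \citep{kim}, for templates over a fixed dictionary \citep{yang}, and for single-index tasks \citep{oko,gu}. \citet{nishikawa} show for single-index tasks that nonlinear processing of the labels can reduce the number of examples needed at test time. Our equivalence holds for arbitrary representations and input distributions. Our lower bounds concern the context length used in pretraining, and they hold when the test prompt has a single demonstration.

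\paragraph{Examples per task in multitask learning}
The statistical benefit of a shared representation goes back to \citet{baxter}. Linear structure can be found efficiently from few examples per task \citep{kong,tripuraneni}, and our statistic $y_1y_2f(x_1)f'(x_2)$ is the nonlinear form of one used by \citet{kong}. \citet{aliakbarpour} find an exact threshold on the number of examples per task for halfspaces, but that threshold is information-theoretic. \citet{bairaktari} separate attribute-efficient learning from multitask learning computationally, with a gap in the total sample size. We know of no earlier result in which one more example per task separates intractable from efficient learning of an identifiable representation.

\paragraph{Statistical queries and cryptographic separations}
We model gradient training by statistical queries \citep{kearns} with Gaussian errors, as in \citet{abbe}. The closest hierarchy is that of \citet{feldman}, who separate $k$-wise from $(k+1)$-wise queries to a single task in distribution-free learning. Their separation comes from the query interface, and raw samples remove it. For a single classification task with a fixed input distribution there is no such hierarchy \citep{bkw,feldman}. Ours has a fixed input distribution and persists with raw samples.

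Three ingredients of our construction have precedents. \citet{decatur} hide the key of a pseudorandom function in examples so that only a large sample reveals it. Their gap closes with polynomially more data, and ours does not. Shifting an input to multiply a label by a key bit is the device behind the circular-secure encryption of \citet{acps}. That a kernel seen up to signs is pinned down by products along cycles is used by \citet{urschel} for determinantal point processes.

\section{Preliminaries}

\paragraph{In-context learning}
Fix a known noise level $\sigma\in(0,1]$ and an input distribution $\Px$ from which the learner can sample. The unknown representation $\Phi$ takes values in $\R^D$ and satisfies $\|\Phi(x)\|=1$, as in the experiments of \citet{guo}. Its kernel is $K(x,x')=\ip{\Phi(x)}{\Phi(x')}$. A \emph{prompt of length $N$} is generated by
\begin{equation}\label{eq:model}
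w\sim\normal(0,I_D),\qquad x_j\sim\Px,\qquad y_j=f_w(x_j)+\sigma z_j,\qquad z_j\sim\normal(0,1),\qquad j\in[N],
\end{equation}
where $f_w=\ip{w}{\Phi(\cdot)}$ and all draws are independent. The length includes the query, so length two means one demonstration. A predictor $\hy_n=\hy(x_1,y_1,\dots,y_{n-1},x_n)$ has risk $R_n=\E(\hy_n-y_n)^2$. The zero predictor has risk $1+\sigma^2$. The least risk $R_n^\star$ is attained by \emph{ridge regression on $\Phi$},
\begin{equation}\label{eq:ridge}
\textstyle\hy_n^\star=\Phi(x_n)^\top\big(\sigma^2I+\sum_{j<n}\Phi(x_j)\Phi(x_j)^\top\big)^{-1}\sum_{j<n}\Phi(x_j)y_j .
\end{equation}

\paragraph{Gradient-based pretraining}
A \emph{gradient query of length $N$} is a vector-valued function $g$ of a prompt with $\|g\|\le\exp(\max_j|y_j|)$. Its answer at noise level $\nu$ is $\E g+\nu\xi$, where $\xi$ is a fresh standard Gaussian vector. Queries may be chosen adaptively. After rescaling, this covers noisy gradient descent with any architecture and loss whose gradients are clipped or grow polynomially in the labels.

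Since $\E e^{2|y_j|}\le2e^4$, every query has $\E\|g\|^2\le110N$. Replacing $\E g$ by an average over $B$ fresh prompts therefore changes the law of an answer by at most $\sqrt{110N/B}/\nu$ in total variation. So our positive results also give algorithms that use polynomially many sampled prompts.

\paragraph{Two-module models}
A model has \emph{label degree} $\Delta$ if its prediction is a polynomial of degree at most $\Delta$ in $y_1,\dots,y_{n-1}$. The coefficients may be arbitrary functions of the inputs and parameters, provided that they and their parameter gradients are polynomially bounded. We call a model of label degree one a \emph{two-module model}. The main example is an arbitrary trainable network applied to the inputs, followed by ridge regression or by steps of gradient descent on the ridge objective. Each coordinate of the square-loss gradient of such a model is a linear combination of at most $N^2$ \emph{bilinear queries}
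\[
g=y_iy_j\,h(x_1,\dots,x_N),\qquad |h|\le1,\quad i,j\in[N].
\]

\paragraph{Supervised training}
For comparison, consider a learner with unlimited data on each of the tasks $w_1,w_2,\dots$, drawn independently from $\normal(0,I_D)$. A \emph{supervised query} is a pair $(t,f)$ with $|f|\le1$, and its answer is $\E_x[f(x)f_{w_t}(x)]+\nu\xi$. These are correlational statistical queries. The square-loss gradient of any network on task $t$ depends on the labels only through such expectations.

\section{Pretraining with representations}

\subsection{Two-module models}\label{sec:two}

A supervised learner can return to the same task as often as it likes, whereas a pretraining algorithm never sees a task twice. For two-module models this costs only a polynomial factor.

\paragraph{Theory}
The next two results are proved in Appendix~\ref{app:two}.

\begin{theorem}[Two-module pretraining is equivalent to supervised training]\label{thm:equiv}
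Let $Q\ge1$ and $\nu,\delta\in(0,1]$. For every $\Px$ and $\Phi$, the following simulations have error at most $\delta$ in total variation.
\begin{enumerate}[label=(\alph*),leftmargin=2em,topsep=0pt]
\item Any $Q$ adaptive supervised queries at noise level $\nu$ can be simulated with at most $Q^2$ bilinear queries of length two at noise level $\delta\nu^2/(2Q^2)$.
\item Any $Q$ adaptive bilinear queries of any length $N$ at noise level $\nu$ can be simulated with $O(Q^7/(\delta\nu)^6)$ supervised queries at noise level $1$.
\end{enumerate}
The simulators do not depend on $\Phi$ or $D$. They run in time $\poly(Q,N,1/\nu,1/\delta)$, counting a draw from $\Px$ or an evaluation of a query as one step.
\end{theorem}

The queries in (a) have the form $y_1y_2f(x_1)f'(x_2)$. Up to a factor $-2$, this is the derivative at $\theta=0$ of the ICL loss of the linear attention head $\hy_2=\theta f'(x_2)f(x_1)y_1$. So they are available through two-module training.

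\begin{corollary}[Supervised guarantees transfer to ICL]\label{cor:transfer}
Let $\eps\le1$. Suppose that for every $\Phi$ in some class, an algorithm making $Q$ supervised queries to one random task $w$ at noise level $\nu$ returns $\hf$ with $\E(\hf(x)-f_w(x))^2\le\eps^2$. Then from $\poly(Q,1/\nu,1/\eps)$ prompts of length two, and with polynomial overhead in time, one can compute $\widehat\Phi$ such that ridge regression on $\widehat\Phi$ satisfies
\[
\E R_n\le R_n^\star+30\,n\sqrt{\eps}/\sigma^2\qquad\text{for all } n\le\sigma^2/(5\sqrt\eps).
\]
\end{corollary}

The corollary places no condition on the depth of $\Phi$, on its conditioning, or on its dimension.

\paragraph{Proof techniques}
For a random task, the answers to supervised queries form a Gaussian process whose covariances can be measured on pairs. We sample this process one query at a time. The supervised learner then trains on a consistent task that never occurs in the data. For the converse, we fit each task well enough to fool the slices of a given bilinear query, in the manner of the regularity lemma of \citet{ttv}.

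\subsection{General models}\label{sec:hier}

We now define representations on which context length matters. The parameters are a key length $d$, a chain length $m\ge3$, a block size $r$, a power of two $q$ with $4\le q\le\poly(d)$, and a probability $\pi$ that is a power of $1/2$. The \emph{key} $\kappa$ is uniform on $\{\kappa\in\{\pm1\}^d:\kappa_1=1\}$. Let $s:\Z_q\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,q/2-1\}$, and define the \emph{mask} $s_\kappa(u)=s(\ip{\kappa}{u})$.

An input $x=(u,v,a,a')$ has independent parts. The vectors $u\in\Z_q^d$ and $a,a'\in\{\pm1\}^r$ are uniform. The variable $v$ equals each \emph{site} $(i,t)\in[d]\times[m]$ with probability $\pi$, and equals $\star$ otherwise. The sites $(i,1),\dots,(i,m)$ form \emph{chain $i$}. The feature space has one coordinate $e_\star$ and a block $\R^r$ for each $(i,t)\in[d]\times[m-1]$, so $D=1+d(m-1)r$. Writing $[a]_{i,t}$ for $a$ placed in block $(i,t)$, set
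\begin{equation}\label{eq:family}
\Psi(x)=\begin{cases}
e_\star & v=\star,\\
[a]_{i,1}/\sqrt r & v=(i,1),\\
([a]_{i,t-1}+[a']_{i,t})/\sqrt{2r} & v=(i,t),\ 1<t<m,\\
s(u_i)\,[a]_{i,m-1}/\sqrt r & v=(i,m),
\end{cases}
\qquad
\Phi_\kappa(x)=\begin{cases}
\Psi(x) & v=(i,1),\\
\kappa_i\Psi(x) & v=(i,m),\\
s_\kappa(u)\Psi(x) & \text{otherwise.}
\end{cases}
\end{equation}
Inputs in the last case are called \emph{masked}. Each $\Phi_\kappa$ is a two-layer leaky-ReLU MLP with polynomial width and weights. It can also be realized exactly on standard Gaussian inputs by a normalized MLP of logarithmic depth (Lemma~\ref{lem:mlp}).

\paragraph{Training procedure}
Let $r=1$ and use prompts of length $m$. Put $\bar u=u-\frac{q-1}2\mathbf 1$, with the entries of $u$ read in $\{0,\dots,q-1\}$. Example $j$ is embedded as the token
\[
(\tau_j,\ t_j,\ a_j,\ a_j',\ \tanh y_j),\qquad \tau_j=\ip{\theta}{\bar u_j},
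\]
padded with a one-hot positional encoding and zeros. Here $\theta\in\R^d$ is trainable, $t_j$ is the position of $v_j$ in its chain ($0$ for $\star$), and the label entry of the last token is $0$. Let $\TF_\Theta$ be a decoder transformer with residual softmax attention layers, residual GELU MLP layers, no normalization, and a linear read-out at the last token. Its size is fixed independently of $d$. It has at least one layer, at least $m$ heads with square query, key and value matrices, and width at least $6m+6$.
\begin{enumerate}[leftmargin=2em,topsep=0pt,itemsep=0pt]
\item Freeze $\Theta$. From $\theta=0$, take one gradient step on the loss $\frac12(\TF_\Theta-y_m)^2$, and rescale $\theta$ to norm $\sqrt d$.
\item Freeze $\theta$. Replace $\TF_\Theta$ by the ReLU layer $\psi(\tau)=((\tau-b)_+)_{b\in\frac12\Z,\,|b|\le dq}$ and the linear attention head
\begin{equation}\label{eq:head}
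\textstyle\hy_n=\frac1{n-1+\sigma^2}\sum_{j<n}y_j\,\psi(\tau_j)^\top\Gamma\psi(\tau_n).
\end{equation}
Train $\Gamma$ by averaged projected stochastic gradient descent on $\sum_{n\le m}(\hy_n-y_n)^2$.
\end{enumerate}
This layer-wise schedule follows \citet{damian} and \citet{oko}.

\paragraph{Theory}
Call a predictor \emph{trivial at length $n$} if $R_n\ge1+\sigma^2-3/d$, and call a quantity \emph{negligible} if it is $d^{-\omega(1)}$. Our bounds for gradient training are unconditional. For arbitrary efficient algorithms we use learning with rounding \citep{bpr} with a binary secret.

\begin{assumption}\label{ass:lwr}
There is a power of two $q_0\le\poly(d)$ with the following property. Let $k\in\{0,1\}^d$ be uniform. No polynomial-time algorithm has non-negligible advantage in distinguishing samples $(u',b)$, where $u'\in\Z_{q_0}^d$ is uniform and $b$ is the leading bit of $\ip{k}{u'}\bmod q_0$, from samples in which $b$ is an independent uniform bit.
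\end{assumption}

For polynomial moduli, the reductions from learning with errors that we know of need a bound on the number of samples \citep{bogdanov}, so we treat this as a separate conjecture. \citet{cgkm} use its uniform-secret form to prove hardness of learning neural networks. Our main result is proved in Appendix~\ref{app:hier}.

\begin{theorem}[Context lengths form a strict hierarchy]\label{thm:hier}
Fix $N\ge2$. Consider the family \eqref{eq:family} with $m=N+1$, $r=1$ and $\frac1{2md^2}<\pi\le\frac1{md^2}$, and let $d\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2em,topsep=0pt]
\item \emph{Pairs suffice statistically.} $O(d)$ prompts of length two identify $\kappa$ with probability $1-2^{-\Omega(d)}$. Also $R_n^\star\le1+\sigma^2-\frac14$ for all $n\ge2$.
\item \emph{Length $N$ fails.} Any algorithm that makes $Q$ gradient queries of length $N$ with $Q/\nu^2\le2^{d/2}$ outputs, with probability $1-2^{-\Omega(d)}$, a predictor that is trivial at every length $n\le N$. Under Assumption~\ref{ass:lwr} and with $q=2q_0$, the same holds, except with negligible probability, for every polynomial-time algorithm that receives raw prompts of length $N$ and outputs a polynomial-time predictor.
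\item \emph{Length $N+1$ succeeds.} For Lebesgue-almost every $\Theta$ and every key, the training procedure, run with $\poly(d)$ gradient queries of length $N+1$ at noise level $1/\poly(d)$, has the following properties with probability $1-o(1)$. After the first stage $\sign(\theta)=\pm\kappa$, which determines $\Phi_\kappa$ exactly. After the second stage $R_n\le R_n^\star+d^{-1/2}$ for every $n\le N+1$.
\end{enumerate}
\end{theorem}

The case $n=2$ shows that learning to use \emph{one} demonstration can require pretraining with $N$ of them. The predictor \eqref{eq:head} is a two-module model, and $\TF_\Theta$ plays no part in it. Nevertheless, some more general model is needed during training.

\begin{corollary}[The optimal mechanism is not trainable]\label{cor:degree}
On the family of Theorem~\ref{thm:hier}, take any model of label degree $\Delta\le N/2$. Train it on the square loss by polynomially many steps of gradient descent with inverse-polynomial Gaussian noise, using prompts of any polynomial length. With probability $1-2^{-\Omega(d)}$, the result is trivial at all lengths up to any given polynomial.
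\end{corollary}

This covers every two-module model. It also covers $L$ layers of linear attention on top of any input network when $2\cdot3^L\le N$, because each such layer is a cubic map of its tokens.

\paragraph{Proof techniques}
The label at an interior site has a pseudorandom sign, but its magnitude carries information about the relative sign of two adjacent blocks of $w$. Multiplying these relative signs along a whole chain exposes $\kappa_i$. If one site is missing from the prompt, we can multiply all blocks beyond the gap by $\kappa_i$. This preserves the Gaussian prior and moves $\kappa_i$ from the last site into the masks, where a public shift of $u$ absorbs it. The change of variables is made afresh for each prompt, so nothing accumulates across prompts. Short prompts can thus be generated \emph{exactly} from examples of $s_\kappa$ (Lemma~\ref{lem:sim}).

For (c), the same symmetry shows that the gradient in $\theta$ of any model vanishes at length $N$ and is an exact multiple of $\kappa$ at length $N+1$ (Proposition~\ref{prop:grad}). The multiplier is an analytic function of $\Theta$, and we show that it is not identically zero.

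\subsection{Extension: Long prompts}\label{sec:long}

The experiments of \citet{guo} use prompts whose length is comparable to $D$. Long chains give a threshold in this regime and beyond it. The proof is in Appendix~\ref{app:long}.

\begin{theorem}[A threshold for long prompts]\label{thm:long}
There are absolute constants $C_1,C$ such that the following holds. Let $m=d$ and $r=\lceil C_1\log d\rceil$, so that $D$ is of order $d^2\log d$. Let $D\le N\le\poly(d)$ and $\frac{\log d}{4N}<\pi\le\frac{\log d}{2N}$. Then Theorem~\ref{thm:hier}(a) still holds, and:
\begin{enumerate}[label=(\alph*),leftmargin=2em,topsep=0pt]
\item Under Assumption~\ref{ass:lwr} and with $q=2q_0$, any polynomial-time predictor computed in polynomial time from prompts of length $N$ is trivial at every length $n\le N$, except with negligible probability.
\item A polynomial-time algorithm recovers $\Phi_\kappa$ from one prompt of length $CN$ with probability $1-O(1/d)$.
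\end{enumerate}
\end{theorem}

\section{Conclusion}

In the representation model of ICL, the context length used in pretraining is a computational resource. Two-module training gains at most a polynomial factor from it and has the power of supervised square-loss training. General training can gain an exponential factor from one additional example. The mechanism seen in a final predictor therefore need not be the one that made its training possible.

Our hard representations are designed for the purpose, and we do not claim that random MLPs or natural data behave in the same way. The successful training is layer-wise, and Theorem~\ref{thm:equiv} compares classes of algorithms rather than particular optimizers. It remains open whether joint training from a standard initialization crosses the same thresholds.

\appendix

\section{Technical tools}

We use four standard facts; see \citet{vershynin} for (T2) and (T3), and \citet[Section 6.1]{bubeck} for (T4).
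\begin{enumerate}[label=(T\arabic*),leftmargin=3em,topsep=0pt,itemsep=0pt]
\item The laws $\normal(\mu,\nu^2I)$ and $\normal(\mu',\nu^2I)$ have KL divergence $\|\mu-\mu'\|^2/(2\nu^2)$. Total variation is at most $\sqrt{\mathrm{KL}/2}$.
\item If $\E e^{|X|/C_0}\le2$, the mean of $n$ independent copies of $X$ is within $\delta$ of $\E X$ except with probability $2e^{-cn}$, where $c=c(\delta,C_0)>0$.
\item The unit sphere in $\R^r$ has a subset $\mathcal S$ of size at most $9^r$ such that $\|M\|_\op\le2\max_{e,e'\in\mathcal S}e^\top Me'$ for all $M\in\R^{r\times r}$.
\item For a convex function on a ball of radius $B$, with unbiased gradient estimates of second moment at most $G^2$, the average of $T$ iterates of projected stochastic gradient descent with step size $B/(G\sqrt T)$ has expected suboptimality $O(BG/\sqrt T)$.
\end{enumerate}

\begin{lemma}[Stability of ridge regression]\label{lem:ridge}
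Let $\widehat\Phi$ be a random map into a unit ball, with kernel $\widehat K$. Suppose $\E|\widehat K(x,x')-K(x,x')|\le\gamma$ both for independent $x,x'\sim\Px$ and for $x=x'\sim\Px$. If $n\sqrt{2\gamma}\le\sigma^2$, then ridge regression on $\widehat\Phi$ has $\E R_n\le R_n^\star+6n\sqrt{2\gamma}/\sigma^2$.
\end{lemma}
\begin{proof}
Condition on $\widehat\Phi$ and $x_1,\dots,x_n$. Let $\Sigma$ and $\widehat\Sigma$ be the two kernel matrices plus $\sigma^2I$, and put $\eta=\|\Sigma-\widehat\Sigma\|_\op/\sigma^2$. Both matrices dominate $\sigma^2I$, so each is at most $1+\eta$ times the other. The predictor $\sum_{j<n}c_jy_j$ has conditional risk $b^\top\Sigma b$, where $b=(c,-1)$. The two ridge predictors correspond to the minimizers $b^\star$ of $b^\top\Sigma b$ and $\widehat b$ of $b^\top\widehat\Sigma b$ over such vectors. Hence
\[
\widehat b^\top\Sigma\widehat b\le(1+\eta)\,\widehat b^\top\widehat\Sigma\widehat b\le(1+\eta)\,b^{\star\top}\widehat\Sigma b^\star\le(1+\eta)^2\,b^{\star\top}\Sigma b^\star .
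\]
Since $b^{\star\top}\Sigma b^\star\le2$, the excess risk is at most $2\E(2\eta+\eta^2)$. The entries of $\Sigma-\widehat\Sigma$ are bounded by $2$, so $\E\eta^2\le2\gamma n^2/\sigma^4\le1$. The excess risk is therefore at most $6(\E\eta^2)^{1/2}$.
\end{proof}

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\subsection{Proof of Theorem~\ref{thm:equiv}(a)}

Fix the internal randomness of the supervised algorithm, and let $A\in\R^Q$ be the vector of answers. The $k$-th query $(t_k,f_k)$ is a function of $A_1,\dots,A_{k-1}$. Put $\mu_k=\E[f_k(x)\Phi(x)]$ and
\[
\Sigma(A)_{kl}=\ind{t_k=t_l}\ip{\mu_k}{\mu_l}+\nu^2\ind{k=l}.
\]
Write $\varphi_\Sigma$ for the density of $\normal(0,\Sigma)$. At any fixed $A$ the vectors $\mu_k$ are fixed, so the answers have density
\[
p(A)=\E_{w_1,w_2,\dots}\prod_{k}\varphi_{\nu^2}\big(A_k-\ip{w_{t_k}}{\mu_k}\big)=\varphi_{\Sigma(A)}(A).
\]
The leading $k\times k$ block of $\Sigma(A)$ depends only on $A_1,\dots,A_{k-1}$. Thus the conditional law of $A_k$ is the usual Gaussian conditional computed from this block. In particular $A^\top\Sigma(A)^{-1}A$ is a sum of $Q$ squared standardized innovations, and has mean $Q$ under $p$.

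On receiving the $k$-th query, the simulator asks $y_1y_2f_k(x_1)f_l(x_2)$ for each $l\le k$, at noise level $\nu'$. By \eqref{eq:model} the answer is $\ip{\mu_k}{\mu_l}+E_{kl}$, where the symmetric noise matrix $E$ can be drawn in advance. The simulator substitutes these answers into the formula for $\Sigma$, obtaining the leading block of a matrix $\widehat\Sigma(A)$. It draws $A_k$ from the corresponding Gaussian conditional, and aborts if the block is not positive definite.

Condition on $E$ and put $\eta=\|E\|_F/\nu^2$. Since $\Sigma\succeq\nu^2I$, we have $(1-\eta)\Sigma\preceq\widehat\Sigma\preceq(1+\eta)\Sigma$ for every $A$. If $\eta\le1/2$, the simulated answers have density $\widehat p(A)=\varphi_{\widehat\Sigma(A)}(A)$, and
\[
\log\frac{p(A)}{\widehat p(A)}=\frac12\log\frac{\det\widehat\Sigma}{\det\Sigma}+\frac12A^\top(\widehat\Sigma^{-1}-\Sigma^{-1})A\le\frac{Q\eta}2+\eta A^\top\Sigma^{-1}A .
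\]
Using $1-e^{-t}\le t$, the total variation distance $\E_p(1-\widehat p/p)_+$ is at most $2Q\eta$. This bound is trivially true when $\eta>1/2$. Finally $\E\eta\le Q\nu'/\nu^2$, so $\nu'=\delta\nu^2/(2Q^2)$ suffices. \qed

\subsection{Proof of Theorem~\ref{thm:equiv}(b)}

It suffices to estimate each $\beta=\E[y_iy_jh]$ with mean absolute error $\eta=\delta\nu/Q$. Adding $\nu\xi$ to the estimate then simulates one answer with error $\delta/Q$ by (T1), and these errors add. We construct a variable $Z$ with bias $O(S^{-1/4})$ and second moment $O(1)$, using at most $S+1$ queries to a fresh task. Taking $S=O(\eta^{-4})$ and averaging $O(\eta^{-2})$ independent copies gives the claim.

If $i=j$, draw $x_1,\dots,x_N$ and take $Z=(1+\sigma^2)h(x_1,\dots,x_N)$. Suppose $i\ne j$. Write $\omega=(x_l)_{l\ne i}$, and let $h_\omega$ be $h$ as a function of its $i$-th argument. Let $f=f_w$ be the fresh task. With norms and inner products in $L^2(\Px)$,
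\[
\beta=\E_w\E_\omega\big[f(x_j)\ip{f}{h_\omega}\big].
\]
Put $M=1+\|f\|^2$. By Jensen's inequality $\E M^2\le6$.

\paragraph{Step 1} Set $\hf_0=0$. For $k=0,\dots,S-1$, draw fresh $\omega_k$ and $x_k'$, obtain the answer $A_k$ to the supervised query $h_{\omega_k}$, and set
\[
c_k=A_k-\hf_k(x_k')h_{\omega_k}(x_k'),\qquad \hf_{k+1}=\hf_k+S^{-1/2}c_kh_{\omega_k}.
\]
Condition on $w$, and let $V_k=\E\|f-\hf_k\|^2$ and $U_k=\E\ip{f-\hf_k}{h_{\omega_k}}^2$. Given $\hf_k$ and $\omega_k$, the mean of $c_k$ is $\ip{f-\hf_k}{h_{\omega_k}}$. Also $\E c_k^2\le2M+2\E\|\hf_k\|^2\le6M+4V_k$. Therefore
\[
V_{k+1}\le V_k-2U_k/\sqrt S+(6M+4V_k)/S .
\]
Dropping the middle term and iterating gives $V_k=O(M)$ for $k\le S$. Summing over $k$ then gives $\frac1S\sum_kU_k=O(M/\sqrt S)$. Let $\hf=\hf_k$ for a uniformly random $k<S$.

\paragraph{Step 2} Draw fresh $x_1,\dots,x_N$. Submit $h$, as a function of its $j$-th argument with the others fixed, as one more supervised query. If the answer is $A$, set $Z=\hf(x_i)A$. Then $\E[Z\mid w,\hf]=\E_\omega[f(x_j)\ip{\hf}{h_\omega}]$. By Cauchy--Schwarz,
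\[
\textstyle|\E Z-\beta|\le\E_w\big[\|f\|\,(\frac1S\sum_kU_k)^{1/2}\big]=O(S^{-1/4}),\qquad \E Z^2\le\E[M\|\hf\|^2]=O(\E M^2)=O(1).
\]
This is the required variable. \qed

\subsection{Proof of Corollary~\ref{cor:transfer}}

Run the supervised algorithm on $T=\lceil\eps^{-2}\rceil$ tasks, and let $F=(\hf_1,\dots,\hf_T)/\sqrt T$. The variable $f_w(x)f_w(x')$ has mean $K(x,x')$ and variance at most $2$. By Cauchy--Schwarz, for equal or independent $x,x'$,
\[
\E|\ip{F(x)}{F(x')}-K(x,x')|\le\sqrt{2/T}+2\eps+\eps^2\le5\eps .
\]
Let $\widehat\Phi=F/\lambda$ with $\lambda=\max\{1,\|F\|\}$. This changes the inner product by at most
\[
\lambda(x)\lambda(x')-1\le\tfrac12(\lambda(x)^2-1)+\tfrac12(\lambda(x')^2-1),
\]
whose mean is at most $5\eps$ because $K(x,x)=1$. Now simulate the whole procedure from sampled pairs with total variation error $\eps$, using Theorem~\ref{thm:equiv}(a). Kernel errors are bounded by $2$, so the mean kernel error is at most $12\eps$. Apply Lemma~\ref{lem:ridge} with $\gamma=12\eps$. \qed

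\section{Proofs for Section~\ref{sec:hier}}\label{app:hier}

The parameters of Theorems~\ref{thm:hier} and~\ref{thm:long} both satisfy, for large $d$,
\begin{equation}\label{eq:mass}
\Pr(v\ne\star)=dm\pi\le\tfrac14,\qquad \Pr(x\text{ is not masked})=2d\pi\le\tfrac1d .
\end{equation}
We assume this throughout. We write $\E_\kappa$ for expectation over prompts from $\Phi_\kappa$.

\subsection{Useful properties of the family}

Let $\delta_i=\frac q4(e_i-e_1)\in\Z_q^d$. Then $\ip{\kappa}{\delta_i}$ is $0$ if $\kappa_i=1$ and $-q/2$ otherwise, so
\begin{equation}\label{eq:shift}
s_\kappa(u+\delta_i)=\kappa_i\,s_\kappa(u).
\end{equation}
If $\kappa_i\ne\kappa'_i$, this shift negates $s_\kappa s_{\kappa'}$ and preserves the uniform measure. Hence
\begin{equation}\label{eq:orth}
\E[s_\kappa(u)s_{\kappa'}(u)]=\ind{\kappa=\kappa'}.
\end{equation}
Call a prompt \emph{complete} if it contains all $m$ sites of some chain. Let $p_N$ be the probability that a prompt of length $N$ is complete. Note that $p_N=0$ for $N<m$.

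\begin{lemma}[Simulating incomplete prompts]\label{lem:sim}
There is a randomized polynomial-time map $\Sim$, independent of the key, from $N$ pairs $(u_j,b_j)\in\Z_q^d\times\{\pm1\}$ to a prompt of length $N$, with the following properties when the $u_j$ are independent and uniform.
\begin{enumerate}[label=(\roman*),leftmargin=2em,topsep=0pt]
\item If $b_j=s_\kappa(u_j)$, the output is within $p_N$ in total variation of a prompt from $\Phi_\kappa$.
\item If the $b_j$ are independent uniform signs, the output has a law $\Pnull$ whose inputs are independent draws from $\Px$. Given the inputs, each label is $\normal(0,1+\sigma^2)$, and negating any one masked label preserves the law.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw all $v_j,a_j,a_j',z_j$ as in the model, and draw $\widetilde w\sim\normal(0,I_D)$. For each chain $i$, let $c_i$ be the least $t$ such that $(i,t)$ does not occur, with $c_i=m$ if all sites occur. Put $u_j'=u_j+\delta_i$ if $v_j=(i,t)$ with $c_i<t<m$, and $u_j'=u_j$ otherwise. Output $x_j=(u_j',v_j,a_j,a_j')$ and
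\[
y_j=\begin{cases}b_j\ip{\widetilde w}{\Psi(x_j)}+\sigma z_j&\text{if $x_j$ is masked,}\\ \ip{\widetilde w}{\Psi(x_j)}+\sigma z_j&\text{otherwise.}\end{cases}
\]
The shifts depend only on the $v_j$, so the inputs are independent draws from $\Px$. Property (ii) follows from $\|\Psi\|=1$ and the symmetry $(b_j,z_j)\mapsto(-b_j,-z_j)$.

For (i), let $w$ be $\widetilde w$ with each block $(i,t)$, $t\ge c_i$, multiplied by $\kappa_i$. Given the inputs, $w\sim\normal(0,I_D)$. It suffices to check that $y_j=\ip{w}{\Phi_\kappa(x_j)}+\sigma z_j$ for all $j$ whenever the prompt is incomplete. This is clear if $v_j=\star$. Otherwise $v_j=(i,t)$ with $t\ne c_i$, and there are three cases.
\begin{itemize}[leftmargin=1.5em,topsep=0pt,itemsep=0pt]
\item If $t<c_i$, neither $u_j$ nor the blocks used by this site have changed.
\item If $c_i<t<m$, both blocks were multiplied by $\kappa_i$, and $s_\kappa(u_j')=\kappa_ib_j$ by \eqref{eq:shift}. The two factors cancel.
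\item If $c_i<t=m$, block $(i,m-1)$ was multiplied by $\kappa_i$, which cancels the factor $\kappa_i$ in $\Phi_\kappa$. \qedhere
\end{itemize}
\end{proof}

For a predictor $\hy$ and $n\le N$, let $\widetilde y_n$ be $\hy_n$ clipped to $[-d,d]$, and define
\[
\ell_n=\ind{x_n\text{ is masked},\ |y_n|\le d}\,(\widetilde y_n-y_n)^2 .
\]
Then $0\le\ell_n\le4d^2$ and $R_n\ge\E_\kappa\ell_n$. Write $\E_0$ for expectation under $\Pnull$. By Lemma~\ref{lem:sim}(ii) the cross term in $\E_0\ell_n$ vanishes, so \eqref{eq:mass} gives, for every predictor,
\begin{equation}\label{eq:null}
\E_0\ell_n\ge1+\sigma^2-2/d-e^{-\Omega(d^2)} .
\end{equation}

\begin{lemma}[Realization by MLPs]\label{lem:mlp}
Let $\sigma_\rho(t)=\max\{t,\rho t\}$ for a fixed $\rho\in(0,1)$, and let $m,r,1/\pi\le\poly(d)$. Encode $x$ as $(1,u,\mathbf 1_v,a,a')$, with $\mathbf 1_v$ one-hot. Then $\Phi_\kappa(x)=\sigma_\rho(B_2\sigma_\rho(B_1x))$ for matrices of polynomial size and entries. Moreover, there is a bias-free $\sigma_\rho$-network $F$ of depth $O(\log d)$, with polynomial size and weights, such that $F(g)/\|F(g)\|=\Phi_\kappa(x(g))$ almost surely for standard Gaussian $g$. Here $x(g)\sim\Px$ is a key-independent function of the signs of $g$.
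\end{lemma}
\begin{proof}
Since $t_+=(\sigma_\rho(t)+\rho\sigma_\rho(-t))/(1-\rho^2)$, we may use ReLU hidden units. For each value $v_0$ of $v$, each coordinate of $\sigma_\rho^{-1}(\Phi_\kappa)$ is a bounded function of one integer-valued affine form $\zeta\in[0,Z]$, where $Z=4dq$. For example, at an interior site one can take $\zeta=2\ip\kappa u+2dq+(1+a_l)/2$ or its analogue for $a'_l$. The units
\[
\big(\zeta+1-j-(Z+1)(1-\ind{v=v_0})\big)_+,\qquad j=0,\dots,Z,
\]
vanish if $v\ne v_0$. If $v=v_0$ they span all functions of $\zeta$, with second differences as coefficients. Summing over $v_0$ gives $B_1$ and $B_2$.

For Gaussian inputs we encode $x$ in signs, as in \citet{dv}. This is possible because $q$ and $1/\pi$ are powers of two. Compute $\lambda=\min_l|g_l|$ by a tree of depth $O(\log d)$, and then $\lambda\,\sign(g_l)=(g_l+\lambda)_+-(g_l-\lambda)_+-\lambda$. The vector $\lambda(1,u,a,a')$ is linear in these values. A site with code $\epsilon\in\{\pm1\}^k$, where $k=\log_2(1/\pi)$, has scaled indicator $(\sum_{l\le k}\epsilon_l\lambda\,\sign(g_l)-(k-1)\lambda)_+$, and that of $\star$ is $\lambda$ minus the sum of these. So we can compute $\lambda x(g)$. The two-layer network is positively homogeneous and maps this to $\lambda\Phi_\kappa(x(g))$. Normalization removes $\lambda>0$.
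\end{proof}

One can compute $x(g)$ from $g$, and sample $g$ given $x(g)$, without the key. Hence the discrete and Gaussian learning problems reduce to each other.

\subsection{Lower bounds}

\begin{proposition}[Gradient queries]\label{prop:sq}
If $N<m$, then for every gradient query $g$ of length $N$, the average of $\|\E_\kappa g-\E_0g\|^2$ over keys is at most $220N2^{N-d}$. For any algorithm making $Q$ such queries, the joint law of the key and the output is within $(55N2^{N-d}Q)^{1/2}/\nu$ in total variation of a law under which the key is uniform and independent of the output.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:sim}, both expectations are expectations of $g\circ\Sim$. The likelihood ratio between the two laws of the argument of $\Sim$ is $L_\kappa=\prod_j(1+b_js_\kappa(u_j))$. By \eqref{eq:orth}, $\E_0[L_\kappa L_{\kappa'}]=(1+\ind{\kappa=\kappa'})^N$. So the functions $L_\kappa-1$ are orthogonal, with squared norm $2^N-1$. Bessel's inequality, applied to each coordinate of $g$, gives
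\[
\textstyle\sum_\kappa\|\E_\kappa g-\E_0g\|^2\le2^N\,\E_0\|g\|^2\le110N2^N .
\]
There are $2^{d-1}$ keys, which proves the first claim.

Now run the algorithm with answers $\E_0g+\nu\xi$. Its queries $g_k$ and its output are then independent of the key. By the chain rule and (T1), the KL divergence of this run from the true run is $\sum_k\E\|\E_\kappa g_k-\E_0g_k\|^2/(2\nu^2)$. Average over the key and apply (T1).
\end{proof}

\begin{proposition}[Efficient learners]\label{prop:crypto}
Suppose Assumption~\ref{ass:lwr} holds, $q=2q_0$, all parameters are polynomially bounded, and $p_N$ is negligible. Then any polynomial-time predictor computed in polynomial time from prompts of length $N$ is trivial at every $n\le N$, except with negligible probability.
\end{proposition}
\begin{proof}
We first convert a sample $(u',b)$ from Assumption~\ref{ass:lwr}. For $i\ge2$ let $u_i$ be a random lift of $u_i'$ to $\Z_q$. Let $u_1=2u_1'+\beta+\sum_{i\ge2}u_i$, with $\beta$ a uniform bit. Then $u$ is uniform. If $k_1=1$, then $\kappa=2k-\mathbf 1$ is a uniform key and
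\[
\ip\kappa u\equiv2\ip k{u'}+\beta\pmod q ,
\]
so $s_\kappa(u)=(-1)^b$. If instead $b$ is an independent bit, then $(-1)^b$ is an independent sign.

The distinguisher feeds converted samples to $\Sim$ and runs the learner on the resulting prompts. It averages each $\ell_n$ over $d^7$ further simulated prompts. By Hoeffding's inequality, all these averages are within $1/(4d)$ of their means, except with negligible probability. It accepts if some average is below $1+\sigma^2-5/(2d)$.

With independent bits, \eqref{eq:null} shows that it accepts with negligible probability. With true samples and $k_1=1$, all simulated prompts are jointly within negligible distance of true prompts. If the learner outputs a nontrivial predictor with probability $\epsilon$, the distinguisher therefore accepts true samples with probability at least $\epsilon/2$ minus a negligible term. So $\epsilon$ is negligible.
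\end{proof}

\subsection{The gradient of a generic transformer}

In this subsection $r=1$. Let $f$ be any continuously differentiable function of the tokens. At $\theta=0$ every $\tau_j$ is zero, and the tokens range over a compact set that does not depend on $d$. We evaluate $f$ and $\partial_jf=\partial f/\partial\tau_j$ there. For an example at a last site $(i,m)$, put $\epsilon_j=\kappa_is(u_{j,i})$, so that $y_j=\epsilon_ja_jw_{i,m-1}+\sigma z_j$.

Consider a prompt that consists of the $m$ sites of one chain in some order $o$, and let $j(o)$ be the position of the last site. Define
\[
\Lambda(f)=\sum_o\E\big[(f-y_m)\,\epsilon_{j(o)}\,\partial_{j(o)}f\ \big|\ o\big].
\]
The masks and $\epsilon_{j(o)}$ are independent uniform signs. So $\Lambda(f)$ does not depend on the chain, the key, $d$ or $q$.

\begin{proposition}[The gradient points at the key]\label{prop:grad}
For prompts of length $n$, the mean of $\nabla_\theta\frac12(f-y_n)^2$ at $\theta=0$ is $0$ if $n<m$, and is $-\frac q4\pi^m\Lambda(f)\,\kappa$ if $n=m$.
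\end{proposition}
\begin{proof}
Coordinate $l$ of the mean is $\sum_j\E[G_j\bar u_{j,l}]$, where $G_j=(f-y_n)\partial_jf$. Condition on the $v$'s, the $a$'s, $w$ and the label noise. Then $G_j$ depends on each vector $u_{j'}$ through at most one uniform sign: its mask if the example is masked, and $\epsilon_{j'}$ if it is at a last site. Since $d\ge2$, the coordinate $u_{j,l}$ is independent of $\ip{\kappa}{u_j}$. So $\bar u_{j,l}$ has conditional mean zero given these signs, unless $v_j=(l,m)$. In that case its conditional mean is $-\frac q4s(u_{j,l})=-\frac q4\kappa_l\epsilon_j$. Coordinate $l$ therefore equals
\[
\textstyle-\frac q4\,\kappa_l\sum_j\E\big[G_j\epsilon_j\ind{v_j=(l,m)}\big].
\]
Now condition only on the $v$'s, and suppose chain $l$ misses a site $(l,c)$ with $c<m$. Negate the blocks $w_{l,t}$ with $t\ge c$, the masks at the interior sites $(l,t)$ with $t>c$, and all signs $\epsilon_j$ at the site $(l,m)$. This preserves the joint law of $w$ and the signs, and leaves every label unchanged. It negates each $G_j\epsilon_j$ in the sum, so these prompts contribute zero.

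Only prompts containing all of chain $l$ remain. There are none if $n<m$. If $n=m$, each order has probability $\pi^m$.
\end{proof}

\begin{lemma}[The multiplier is generically nonzero]\label{lem:generic}
$\Lambda(\TF_\Theta)\ne0$ for Lebesgue-almost every $\Theta$.
\end{lemma}
\begin{proof}
The transformer is jointly real-analytic in its weights and tokens. The tokens range over a compact set and $y_m$ is integrable, so $\Lambda(\TF_\Theta)$ is real-analytic in $\Theta$. A nonzero real-analytic function vanishes only on a null set, so it suffices to find one good $\Theta$. Let
\[
\Lambda_1(f)=\sum_o\E\big[y_m\,\epsilon_{j(o)}\,\partial_{j(o)}f\ \big|\ o\big].
\]
This is linear in $f$, and $\Lambda(\beta f)=-\beta\Lambda_1(f)+O(\beta^2)$. We can scale the read-out by a small $\beta$, so it suffices to find $\Theta$ with $\Lambda_1(\TF_\Theta)\ne0$.

\paragraph{Step 1: a polynomial} Let
\[
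f_0=\tau_m\,\ind{t_j=j\text{ for all }j}\;a_1\tanh(y_1)\,a_m\prod_{t=2}^{m-1}a_ta_t'\tanh^2(y_t).
\]
The $t_j$ take finitely many values, so $f_0$ agrees with a polynomial in the tokens. Only the natural order contributes to $\Lambda_1(f_0)$. Given the blocks $w_1,\dots,w_{m-1}$ of the chain, the examples are independent. The function $\gamma_1(\mu)=\E\tanh(\mu+\sigma z)$ is odd and strictly increasing. The function $\gamma_2(\mu)=\E\tanh^2(\mu+\sigma z)$ is even and strictly increasing in $|\mu|$. The conditional means of the factors are
\begin{gather*}
\E[a_1\tanh y_1\mid w]=\gamma_1(w_1),\qquad \E[\epsilon_ma_my_m\mid w]=w_{m-1},\\
\E[a_ta_t'\tanh^2y_t\mid w]=\tfrac12\Big[\gamma_2\Big(\tfrac{w_{t-1}+w_t}{\sqrt2}\Big)-\gamma_2\Big(\tfrac{w_{t-1}-w_t}{\sqrt2}\Big)\Big].
\end{gather*}
These have the signs of $w_1$, $w_{m-1}$ and $w_{t-1}w_t$, respectively. Each block occurs twice, so their product is almost surely positive. Hence $\Lambda_1(f_0)>0$.

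\paragraph{Step 2: a neuron} Let $\phi$ be the GELU. We claim that $\Lambda_1(\phi(b+\ell))\ne0$ for some $b\in\R$ and some linear form $\ell$ in the $5m$ data entries of the tokens. We argue as in \citet{leshno}. If not, differentiating $\Lambda_1(\phi(b+\lambda\ell))=0$ at $\lambda=0$ gives $\phi^{(k)}(b)\Lambda_1(\ell^k)=0$ for all $k,b,\ell$. Since $\phi$ is not a polynomial, $\Lambda_1(\ell^k)=0$ for all $k$ and $\ell$. Powers of linear forms span the polynomials, which contradicts Step 1.

\paragraph{Step 3: a transformer} In the first layer, let head $k\in[m]$ give logit $\ind{j=k}$ to position $j$, using the positional encodings. Let it write its average of the five data entries into five unused coordinates. At the last token, the attention weights of these heads form the invertible matrix $((e-1)I+\mathbf 1\mathbf 1^\top)/(e+m-1)$. So $b+\ell$ is a linear function of the last token after attention, with the constant supplied by the positional encoding. One MLP neuron writes $\phi(b+\ell)$ into one more unused coordinate, and the read-out selects it. All other weights are zero. This uses $6m+6$ coordinates.
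\end{proof}

\subsection{Proof of Theorem~\ref{thm:hier}}

\paragraph{Part (a)} For a candidate key $\kappa'$, consider $y_1y_2s_{\kappa'}(u_1)s_{\kappa'}(u_2)\ind{v_1=v_2=\star}$. By \eqref{eq:mass} and \eqref{eq:orth}, its mean is at least $9/16$ if $\kappa'=\kappa$, and is zero otherwise. By (T2) and a union bound, $\kappa$ maximizes its average over $O(d)$ prompts with probability $1-2^{-\Omega(d)}$.

The predictor $\ind{v_1=v_n=\star}s_\kappa(u_1)s_\kappa(u_n)y_1/(1+\sigma^2)$ improves on the zero predictor by at least $\frac9{16}(1+\sigma^2)^{-1}>\frac14$.

\paragraph{Part (b)} Since $Q/\nu^2\le2^{d/2}$, Proposition~\ref{prop:sq} lets us assume that the predictor is independent of the key, at a cost of $O(2^{-d/4})$ in probability. Fix the predictor, and apply the same proposition to the query $\ell_n/(4d^2)$. By Markov's inequality, $|\E_\kappa\ell_n-\E_0\ell_n|\le1/(2d)$ for all $n\le N$, outside a $2^{-\Omega(d)}$ fraction of keys. With \eqref{eq:null} this gives $R_n\ge1+\sigma^2-3/d$. The second claim is Proposition~\ref{prop:crypto} with $p_N=0$.

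\paragraph{Part (c)} Fix $\Theta$ with $\Lambda=\Lambda(\TF_\Theta)\ne0$, as Lemma~\ref{lem:generic} allows. The gradient of one prompt has norm $O(q\sqrt d\,(1+|y_m|))$, so it is a gradient query after polynomial rescaling. By Proposition~\ref{prop:grad}, at a suitable inverse-polynomial noise level we obtain
\[
-\tfrac q4\pi^m\Lambda\,\kappa+\pi^md^{-3}\xi .
\]
With probability $1-e^{-\Omega(d)}$ we have $\|\xi\|\le2\sqrt d$. After the step and the rescaling, $\|\theta-\varsigma\kappa\|=O(q^{-1}d^{-5/2})$, where $\varsigma=\sign(\Lambda)$. Hence $\sign(\theta)=\varsigma\kappa$, and $\kappa_1=1$ determines $\varsigma$. Also, for large $d$ and every $u$,
\begin{equation}\label{eq:embed}
|\ip\theta{\bar u}-\varsigma\ip\kappa{\bar u}|\le1/d .
\end{equation}

The number $\varsigma\ip\kappa{\bar u}$ lies in $\frac12\Z\cap[-dq/2,dq/2]$ and determines $s_\kappa(u)$. Assign the value $s_\kappa(u)$ to this grid point, assign zero to all grid points that do not occur, and interpolate linearly. This gives a $4$-Lipschitz function $\ip\gamma{\psi(\cdot)}$ with values in $[-1,1]$ and $\|\gamma\|_\infty\le8$. By \eqref{eq:embed}, $|\ip\gamma{\psi(\tau_j)}-s_\kappa(u_j)|\le4/d$.

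Take $\Gamma=\gamma\gamma^\top$, so that $\|\Gamma\|_F\le B:=64(4dq+1)$. If all $v_j=\star$, then \eqref{eq:ridge} reads
\[
\textstyle\hy_n^\star=\frac1{n-1+\sigma^2}\sum_{j<n}y_js_\kappa(u_j)s_\kappa(u_n),
\]
which differs from \eqref{eq:head} by $O(1/d)$ in $L^2$. The complementary event has probability at most $m/d$, and both predictors have conditional second moment at most $2$ on it. So $R_n-R_n^\star=\E(\hy_n-\hy_n^\star)^2=O(1/d)$ for every $n\le m$.

The loss of the second stage is convex in $\Gamma$. On the ball of radius $B$ its gradients are bounded by $\poly(d)\max_jy_j^2$. By (T4), polynomially many steps give $\E\sum_{n\le m}(R_n-R_n^\star)=O(1/d)$. Every term is nonnegative, and Markov's inequality completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:degree}}

Expand the gradient of the square loss in monomials of the labels. There are polynomially many terms, and each involves at most $2\Delta\le N$ labels. In each term, integrate out the inputs at all other positions. This is possible because $\Px$ does not depend on the key. After polynomial rescaling, the result is a gradient query of length $N$. Summing the answers, with the noise variance divided among them, reproduces one step of noisy gradient descent exactly. So Proposition~\ref{prop:sq} applies, and at a cost of $2^{-\Omega(d)}$ we may assume that the trained model is independent of the key.

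At any test length $n$, \eqref{eq:mass} gives
\[
R_n\ge(1-1/d)(1+\sigma^2)-2\,\E_\kappa\big[\ind{x_n\text{ is masked}}\,y_n\hy_n\big].
\]
Expand the last expectation in the same way. Each term involves at most $\Delta+1\le N$ labels and is odd in the masked label $y_n$. So it reduces to a query of length $N$ with mean zero under $\Pnull$. By Proposition~\ref{prop:sq}, Markov's inequality and a union bound over the terms and over $n$, all terms are at most $2^{-d/4}$ in absolute value outside a $2^{-\Omega(d)}$ fraction of keys. Hence $R_n\ge1+\sigma^2-3/d$. \qed

\section{Proofs for Section~\ref{sec:long}}\label{app:long}

We prove Theorem~\ref{thm:long}. Since $N\ge D\ge d^2r/2$, we have $d^2\pi\le(\log d)/r\le1/4$ when $C_1\ge4$. So \eqref{eq:mass} holds, and the proof of Theorem~\ref{thm:hier}(a) applies unchanged.

\subsection{Hardness at length $N$}

Suppose first that the prompt length is Poisson with mean $N$. The sites are then absent independently, each with probability $e^{-\pi N}\ge d^{-1/2}$. So a given chain has all $d$ of its sites with probability at most $e^{-\sqrt d}$. Adding examples preserves completeness, and the Poisson length is at least $N$ with probability at least $1/2$. Hence $p_N\le2de^{-\sqrt d}$, and Proposition~\ref{prop:crypto} gives part (a). \qed

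\subsection{Recovery from one prompt of length $CN$}

Fix a chain $i$, and write $w_1,\dots,w_{m-1}\in\R^r$ for its blocks.

\paragraph{Step 1: moments at each site} For uniform $a\in\{\pm1\}^r$, let
\[
W_t=w_t/\sqrt{2r},\qquad \alpha_t=\E_a\big[a\sin\ip a{W_t}\big].
\]
By (T2), $\frac14\le\|W_t\|^2\le1$ except with probability $2e^{-cr}$. On this event, coordinate $l$ of $\alpha_t$ equals $\tan(W_{t,l})\prod_k\cos W_{t,k}$, and $\prod_k\cos W_{t,k}\ge1-\|W_t\|^2/2\ge\frac12$. Hence $\|\alpha_t\|\ge\|W_t\|/2\ge\frac14$.

Condition on $w$. For an example at the first site, an interior site $t$, or the last site, respectively,
\begin{align*}
M_1&:=\E\big[a\sin(y/\sqrt2)\big]=e^{-\sigma^2/4}\alpha_1,\\
M_t&:=\E\big[-\cos(y)\,aa'^\top\big]=e^{-\sigma^2/2}\alpha_{t-1}\alpha_t^\top,\\
M_m&:=\E\big[s(u_i)\,a\sin(y/\sqrt2)\big]=\kappa_ie^{-\sigma^2/4}\alpha_{m-1}.
\end{align*}
In the middle line the mask drops out because the cosine is even. We then expand $-\cos(A+B)=\sin A\sin B-\cos A\cos B$. The second term is even in $a$, so it has mean zero against $aa'^\top$. All these moments have operator norm at least $e^{-1/2}/16\ge1/30$.

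\paragraph{Step 2: estimation} Let $\widehat M_t$ be the empirical mean over the examples at site $(i,t)$. For unit vectors $e,e'$, the variable $\cos(y)\ip ea\ip{e'}{a'}$ is bounded by a product of two sub-Gaussian variables, so it satisfies (T2) with an absolute constant. The same holds for the one-dimensional projections at the two end sites. By (T2) and (T3), there is an absolute constant $C_2$ such that $C_2r$ or more examples give
\[
\|\widehat M_t-M_t\|_\op\le1/300\le\|M_t\|_\op/10
\]
except with probability $e^{-r}$.

Each site receives $CN\pi\ge\frac C4\log d$ examples on average, which exceeds $2C_2r$ when $C$ is large in terms of $C_1$ and $C_2$. By a Chernoff bound it receives at least $C_2r$, except with probability $e^{-cr}$. For large $C_1$, all the events of Steps 1 and 2 hold at all $d^2$ sites with probability $1-O(1/d)$.

\paragraph{Step 3: following the chain} We claim that on these events
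\[
\kappa_i=\sign\big(\widehat M_1^\top\widehat M_2\cdots\widehat M_{m-1}\widehat M_m\big).
\]
Let $\bar\alpha_t=\alpha_t/\|\alpha_t\|$, and let $\mathcal C_t$ be the cone of nonzero vectors $h$ with $\ip h{\bar\alpha_t}\ge\|h\|/2$. Then $\widehat M_1\in\mathcal C_1$. If $h\in\mathcal C_{t-1}$ is a unit vector and $1<t<m$, then $M_t^\top h=\beta\bar\alpha_t$ with $\beta\ge\|M_t\|_\op/2$. So $\widehat M_t^\top h$ is within $\beta/5$ of $\beta\bar\alpha_t$, and lies in $\mathcal C_t$. By induction, $h=\widehat M_{m-1}^\top\cdots\widehat M_2^\top\widehat M_1$ lies in $\mathcal C_{m-1}$. Finally,
\[
\kappa_i\ip h{\widehat M_m}\ge\big(\tfrac12-\tfrac1{10}\big)\|h\|\,\|M_m\|>0 .
\]
This recovers every $\kappa_i$ in polynomial time and proves part (b). \qed

\end{document}
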